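# Lexicographic Ranking Supermartingales: A Soundness Proof Without Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic ranking supermartingales certify almost-sure termination of probabilistic programs. Agrawal, Chatterjee and Novotný proved that a stopping time is almost surely finite if it has a non-negative lexicographic ranking supermartingale that ranks infinitely many steps of almost every non-stopping run. Their proof, and its later simplification by the Borel–Cantelli lemma, localize the process: they choose a starting time, truncate the starting value, and stop at an auxiliary stopping time. We prove the full theorem without these steps. For each component we multiply its growth ratios over the steps at which it is constrained. The product is a positive supermartingale starting at 1, and summing its expected decreases gives the theorem. No integrability assumption or martingale limit theorem is needed.

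## 1 Introduction

*Termination and ranking supermartingales.* A probabilistic program terminates almost surely (a.s.) if it halts with probability 1, however its nondeterminism is resolved. A standard certificate is a ranking supermartingale: a non-negative quantity whose expected value falls by a fixed $\epsilon>0$ at each step before termination [3, 5].

*Lexicographic ranking supermartingales (LexRSMs).* Agrawal, Chatterjee and Novotný [2] replaced this quantity by a vector. Each step has a *level*. At a step of level $j$, component $j$ falls in expectation, earlier components do not rise in expectation, and later components are unconstrained. The main theorem of [2], Theorem 3.3, says that such certificates are sound.

*Existing proofs.* In the deterministic case one takes the least level $j$ that occurs infinitely often and follows component $j$ after the last step of smaller level. In the probabilistic case that last step cannot be recognized when it happens, and the component may by then have infinite expectation.

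The proof in [2] overcomes this by *localization*. It finds a starting time and a bound that work with positive probability, then builds a truncated and stopped copy of the component. Chatterjee, Goharshady, Novotný, Zárevúcky and Žikelić [4] keep this construction and replace the counting argument that follows it by the Borel–Cantelli lemma. Theirs is the simplest self-contained proof for general processes that we know. Takisaka, Qing and Zhang [10] observe that lexicographic soundness reduces to a one-dimensional statement. The two obstacles above are already present in that statement.

*Our contributions.*

1. *A proof without localization.* We prove the main theorem of [2], including the non-strict case, from one product and one telescoping sum (Theorem 3.2). Products of this kind are familiar as the capital of a gambler who sits out some rounds [8, 12]. Our contribution is to use one in place of the whole localization argument.
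2. *The rule for programs.* For completeness, we derive the soundness of LexRSM maps (Corollary 4.2). At a sampling instruction we use the expected value of the map. For affine maps this agrees with the condition in [2].

## 2 Preliminaries

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $\{\mathcal F_i\}_{i=0}^\infty$. A process is *adapted* if its $i$-th term is $\mathcal F_i$-measurable for every $i$. A *stopping time* is a map $T\colon\Omega\to\mathbb N_0\cup\{\infty\}$ with $\{T\le i\}\in\mathcal F_i$ for every $i$. We write $\mathbf x[j]$ for the $j$-th component of a vector and $1_A$ for the indicator of an event.

Every non-negative random variable $Y$, integrable or not, has a conditional expectation $\mathbb E[Y\mid\mathcal F_i]$ with values in $[0,\infty]$. It is additive in $Y$, has the same expectation as $Y$, and satisfies
$$\mathbb E[HY\mid\mathcal F_i]=H\cdot\mathbb E[Y\mid\mathcal F_i]\quad\text{a.s.}$$
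for every $\mathcal F_i$-measurable $H\colon\Omega\to[0,\infty)$. The main proof uses only these rules and monotone convergence.

## 3 Lexicographic Supermartingales

### 3.1 Definition and Soundness

**Definition 3.1 (LexRSM).** Let $T$ be a stopping time and $\epsilon>0$. An $n$-dimensional *$\epsilon$-LexRSM for $T$* consists of adapted processes $\mathbf X_i\in[0,\infty)^n$ and $\mathit{lev}_i\in\{0,\dots,n+1\}$ such that $\mathit{lev}_i=0$ exactly when $T\le i$, and for all $i\ge0$ and $1\le j\le n$,
$$\mathbb E\big[\mathbf X_{i+1}[j]\mid\mathcal F_i\big]+\epsilon\, 1_{\{\mathit{lev}_i=j\}}\le \mathbf X_i[j]\qquad\text{a.s. on }\{\mathit{lev}_i\ge j\}.\tag{1}$$
It is *strict* if level $n+1$ never occurs.

Definition 3.2 of [2] describes the levels by the sets $L^i_j=\{\mathit{lev}_i=j\}$. As printed, it also asks for equality in (1) when $j<\mathit{lev}_i\le n$, which we do not need. So every instance of a LexRSM in the sense of [2] satisfies Definition 3.1.

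**Theorem 3.2 ([2, Theorem 3.3]).** *Let $\epsilon>0$, and let $T$ be a stopping time with an $n$-dimensional $\epsilon$-LexRSM. Suppose that almost surely $\mathit{lev}_i\le n$ for infinitely many $i$, as is automatic for a strict LexRSM. Then $\mathbb P(T<\infty)=1$.*

*Proof.* Fix $1\le j\le n$ and put
$$V_i=1+\mathbf X_i[j],\qquad Z_i=\prod_{k<i:\ \mathit{lev}_k\ge j}\frac{V_{k+1}}{V_k},\qquad W_i=\frac{Z_i}{V_i}.$$
These variables are positive, finite and $\mathcal F_i$-measurable, and $Z_0=1$. Almost surely,
$$\mathbb E[Z_{i+1}\mid\mathcal F_i]+\epsilon\,W_i\,1_{\{\mathit{lev}_i=j\}}\le Z_i.\tag{2}$$
Indeed, on $\{\mathit{lev}_i<j\}$ we have $Z_{i+1}=Z_i$. On $\{\mathit{lev}_i\ge j\}$ we have $Z_{i+1}=W_iV_{i+1}$, so (2) follows by adding 1 to both sides of (1) and multiplying by $W_i$.

Take expectations in (2) and sum over $i$. Since $0\le\mathbb E[Z_i]\le\mathbb E[Z_0]=1$, telescoping gives
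$$\mathbb E[S]\le\frac1\epsilon,\qquad\text{where }S=\sum_{i:\ \mathit{lev}_i=j}W_i.\tag{3}$$

Now $W_{i+1}=W_i$ whenever $\mathit{lev}_i\ge j$. So on the event $\{\liminf_i\mathit{lev}_i=j\}$, the weight $W_i$ is eventually a positive constant while level $j$ occurs infinitely often, and hence $S=\infty$. By (3), this event has probability 0.

This holds for each $1\le j\le n$, and $\liminf_i\mathit{lev}_i\le n$ a.s. by assumption. Therefore $\liminf_i\mathit{lev}_i=0$ a.s., which means that $T<\infty$ a.s. ∎

### 3.2 Intuition and Comparison

Think of $V_i$ as the price of a share. An investor starts with capital 1, keeps all of it in shares during steps of level at least $j$, and holds cash during the other steps. Then $Z_i$ is her capital and $W_i$ is the number of shares it buys. Each step of level $j$ costs her at least $\epsilon$ per share in expectation, and she has only 1 to lose. A price jump while she holds cash may leave her able to afford very few shares, but always a positive number.

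It matters that steps are skipped multiplicatively. Suppose a component is reset to 1 and ranked down to 0, and this happens $m$ times. Its increments over the ranked steps sum to $-m$, which has no lower bound. The corresponding product of ratios is $2^{-m}$, which stays positive.

**Example 3.3** (after [2, Example 4.8]). Start with $c=x=1$. While $c=1$, a fair coin either doubles $x$ or sets $c$ to 0. Afterwards $x$ is decremented until it reaches 0. The pair $(c,x)$ is a strict $\frac12$-LexRSM, with level 1 in the first phase and level 2 in the second.

If $K$ doublings occur, there are $2^K$ steps of level 2, and $\mathbb E[2^K]=\infty$. For $j=2$ our proof gives each of these steps the weight $1/(1+2^K)$, so $S<1$ on every run.

*What is removed.* The table compares our proof with the proof of [4, Theorem 1], specialized to non-negative processes. A *reset* is a step of level below $j$.

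| Obstacle | Proof in [4] | Proof above |
|---|---|---|
| The last reset is not known in advance | Split the bad event over starting times $s$ | Start at time 0 |
| The component need not be integrable | Split again over bounds $M$, and restrict to $\{\mathbf X_s[j]\le M\}$ | $Z_0=1$ |
| The component is unconstrained at a reset | Stop at the first reset from time $s$ on | Omit that factor |

Thus [4] first extracts a triple $(j,s,M)$ with a bad event of positive probability. It then defines a truncation event, a stopping time and a process with four cases. We need one product for each $j$.

The endings are alike. Both proofs telescope a drift inequality, and our use of (3) is the first-moment argument behind the Borel–Cantelli lemma.

**Remark 3.4.** The theorem of [4] concerns strict certificates but allows some negative values. It requires $\mathbf X_i[j]\ge0$ only on $\{\mathit{lev}_i\ge j\}$. In return, it assumes that the relevant conditional expectations exist and that, on the same event,
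$$\mathbb E\big[\mathbf X_{i+1}[j]\,1_{\{\mathit{lev}_{i+1}<j\}}\mid\mathcal F_i\big]\ge0.$$
Subtracting this from (1) shows that the non-negative process $\mathbf X_i[j]\,1_{\{\mathit{lev}_i\ge j\}}$ also satisfies (1). So Theorem 3.2 yields that result too. A reduction of this kind is due to Takisaka, Zhang, Wang and Liu [11].

## 4 Application to Probabilistic Programs

We follow the route of [2, Section 4] from processes to programs. Theorem 3.2 does not depend on this section.

*Programs.* A program is a finite control flow graph over finitely many real variables, with a terminal location. It may use guarded branching, nondeterministic branching, and probabilistic branching with constant probabilities. An assignment evaluates a Borel function, samples from a fixed distribution, or chooses nondeterministically from a set. A measurable scheduler, possibly randomized and history-dependent, resolves the nondeterminism.

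A *configuration* is a location together with a valuation of the variables. An *invariant* is a set containing all reachable configurations. A *generalized transition* is either a whole probabilistic branching or a single edge leaving any other location.

For a generalized transition $\tau$ enabled in a configuration $c$, let $\Delta(c,\tau)$ be the set of possible laws of the next configuration. For a nondeterministic assignment it consists of all laws on the permitted successors. Otherwise it is a singleton.

**Definition 4.1 (LexRSM map).** Real-valued Borel functions $\eta_1,\dots,\eta_n$ on configurations form an *$\epsilon$-LexRSM map* supported by an invariant $I$ if every non-terminal $c\in I$ satisfies the following.

- $\eta_j(c)\ge0$ for all $j$.
- For every $\tau$ enabled in $c$ there is an index $j$ such that, for all $\mu\in\Delta(c,\tau)$,
$$\int\eta_j\,d\mu\le\eta_j(c)-\epsilon\qquad\text{and}\qquad\int\eta_{j'}\,d\mu\le\eta_{j'}(c)\ \text{ for all }j'<j.$$

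**Corollary 4.2 (cf. [2, Theorem 4.7]).** *If a program has an $\epsilon$-LexRSM map in the sense of Definition 4.1 for some $\epsilon>0$, then it terminates a.s. under every measurable scheduler and from every initial configuration.*

*Proof.* Fix a scheduler and an initial configuration. Let $C_i$ be the $i$-th configuration, $\tau_i$ the generalized transition taken from it, and $T$ the termination time. Let $\mathcal F_i$ be generated by $C_0,\tau_0,\dots,C_i,\tau_i$. The conditional law $\mu_i$ of $C_{i+1}$ given $\mathcal F_i$ then lies in $\Delta(C_i,\tau_i)$ a.s.

Let $p$ be the least positive branching probability in the program, or 1 if there is none. Define the non-negative adapted process
$$\mathbf X_i=1_{\{T>i\}}\cdot\big(\epsilon/p,\ \eta_1(C_i),\dots,\eta_n(C_i)\big).$$
On $\{T>i\}$, the law $\mu_i$ gives the terminal location probability either at least $p$ or 0. In the first case, the leading component falls by at least $\epsilon$ in conditional expectation. In the second case it is unchanged, and Definition 4.1 applies to the other components. In both cases, some component falls by at least $\epsilon$ in conditional expectation and no earlier one rises.

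On $\{T>i\}$, let $\mathit{lev}_i$ be the index of the first component that falls by at least $\epsilon$ in conditional expectation, or 1 on the null set where there is none. On $\{T\le i\}$, put $\mathit{lev}_i=0$. This is a strict $(n+1)$-dimensional $\epsilon$-LexRSM for $T$, so Theorem 3.2 applies. ∎

**Remark 4.3.** Definition 4.1 differs from the September 2017 version of [2] in one respect. At a sampling instruction, that version evaluates the map at the mean of the sample, whereas we take the mean of the map. The two agree for affine maps.

For general maps the change is necessary. Consider an endless loop that starts with $x=1$ and repeatedly samples $x$ uniformly from $\{-1,1\}$. Take the invariant $|x|=1$, and the map equal to $2x^2$ at the loop head and to 1 at the assignment. If the map is evaluated at the mean $x=0$, both edges appear to decrease it by 1.

## 5 Related Work

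*Lexicographic supermartingales.* Theorem 3.2, and the idea of examining the least level that recurs forever, come from [2]. The telescoping and first-moment ending follows [4]. Weaker non-negativity conditions are studied in [4, 10, 11]. We do not address the lazy certificates of [10, 11], whose soundness uses further assumptions on the program.

*Streett supermartingales.* For Markov chains and a fixed $j$, condition (1) defines the generalized Streett supermartingales of Kura and Unno [7], which extend those of Abate, Giacobbe and Roy [1]. Kura and Unno characterize the expected number of ranked steps before the next reset as a least fixed point. They bound it by the certificate, and then pass from its finiteness at every state to a property of infinite runs. Takisaka, Qing and Zhang [10] make explicit that a lexicographic certificate is a sequence of such one-dimensional certificates. Our proof also treats one component at a time. Its saving lies in the one-dimensional argument, which needs no Markov property, fixed-point characterization or restart.

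*Products and betting.* Capital processes go back to Ville [12] and are a basic tool of sequential testing [8]. Giacobbe et al. [6] bet on normalized increments of supermartingale certificates to detect violations at run time. Normalization by a product also occurs in the Robbins–Siegmund convergence theorem [9], on which [1] relies. The usual proof of that theorem involves both stopping and supermartingale convergence, so citing it would only move the localization elsewhere.

## 6 Conclusion and Future Work

Soundness of LexRSMs follows from inequality (3): a weighted count of the steps of level $j$ has mean at most $1/\epsilon$, and the weights are positive and change only at steps of smaller level. Because the weights are explicit, a natural next question is which tail bounds on the termination time follow when the growth of components at resets is restricted.
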